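# The Communication Cost of Linear Speedup in Asynchronous Federated Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a federated linear bandit, $M$ clients learn a common $d$-dimensional reward model through a server. They achieve *linear speedup* if their total regret over $T$ rounds is $\tilde O(d\sqrt T)$, as for one learner holding all the data. We study the fully asynchronous model, in which clients become active in an arbitrary order and only the active client can call the server. He, Wang, Min and Gu showed that $\tilde O(dM^2)$ calls suffice and $\tilde\Omega(M)$ are necessary. We close this gap. When the schedule may react to the past, the optimal number of calls is
$$\tilde\Theta\big(M\min\{M,d\}+M^2/d\big).$$
The last term disappears if the schedule cannot react to unsent rewards. For $M\le d$, a simple deterministic protocol uses at most $M^2$ calls, whatever the dimension and horizon. We also determine the minimax regret, up to logarithmic factors, for all budgets outside a polylogarithmic window around $dM$. Our protocol for large $M$ adapts the main idea of Delayed Federated Averaging: clients work on stale models, and an independent draw selects which buffered work is used.

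## 1 Introduction

Federated bandit learning lets clients that face the same sequential decision problem pool their experience through a server. In the linear model, a single learner has regret $\tilde\Theta(d\sqrt T)$ over $T$ rounds [1], [2]. If the rounds are divided among $M$ isolated clients, the total regret grows to $\tilde\Theta(d\sqrt{MT})$. Recovering the centralized rate is a *linear speedup*, since each client then needs $M$ times fewer rounds to reach a given average regret.

Reporting every observation achieves this at the cost of $T$ exchanges. Event-triggered protocols need far fewer, but the early ones let the server contact any client at any time [3], [4]. That is not possible when clients go offline. He et al. [5] therefore introduced a fully asynchronous model, in which every exchange is a *call* made by the currently active client. Their FedLinUCB achieves linear speedup with $\tilde O(dM^2)$ calls. They also proved a lower bound of $\tilde\Omega(M)$ and pointed out the remaining gap of order $dM$.

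Asynchrony causes two difficulties. First, clients may unknowingly repeat each other's exploration. Second, participation may depend on rewards, as when a user leaves after a few poor recommendations. Those rewards are then never uploaded, and the server's data are biased. It has not been known how much either difficulty must cost. This leads to the question we answer:

*How many calls are necessary and sufficient for linear speedup in asynchronous federated linear bandits?*

### 1.1 Our Contributions

Our starting point is Delayed Federated Averaging (DeFedAvg), an optimization method of Wang, Li, Jin and Zhang [6]. Its clients keep overwriting their send buffers with work done on stale models. A random draw, independent of that work, decides which buffers are used. Its analysis treats unselected work as virtual updates and relies on noise being fresh when the server reads it.

We carry these ideas to bandits in a framework called *Buffered Upper Confidence Bounds* (BufUCB). It has three main features.

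- *Delayed decisions.* Clients act on their last download and buffer their observations.
- *Local learning with a shared prior.* In BufUCB-L, a client gives the downloaded information only weight $1/M$. This bounds duplicated exploration without coordination.
- *Random selection of buffers.* In BufUCB-R, a client keeps overwriting short buffers, and a fresh coin decides whether each full buffer is selected. The selected data are scarce but hard to bias. The server uses them to check the full data.

The table shows the number of calls for linear speedup under adaptive scheduling, omitting logarithmic factors.

| Regime | Upper bound [5] | Lower bound [5] | This paper (tight) |
|---|---|---|---|
| $M\le d$ | $dM^2$ | $M$ | $M^2$ |
| $d\le M\le d^2$ | $dM^2$ | $M$ | $dM$ |
| $M\ge d^2$ | $dM^2$ | $M$ | $M^2/d$ |

Our lower bounds hold for all randomized protocols, with messages of any size. BufUCB-L costs about as much to run as FedLinUCB. BufUCB-R uses time stamps and exponential server computation, so it settles the communication question but is not a practical method.

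### 1.2 Related Works

#### 1.2.1 Federated Linear Bandit Algorithms

DisLinUCB [3] uses $\tilde O(dM^{3/2})$ exchanges and requires synchronization. Async-LinUCB [4] uses $\tilde O(dM^2)$ and lets the server push updates. In the fully asynchronous model, the $\tilde O(dM^2)$ bound of [5] reappears for finite action sets [7] and, with a factor for the episode length, for linear Markov decision processes (MDPs) [8]. Recent work uses sketching to reduce computation and transmission costs in this model [9]. To our knowledge, the gap in the number of calls has remained open.

#### 1.2.2 Communication Lower Bounds

The lower bounds of [3], [5] use the fact that a silent client must learn alone. Min et al. [8] develop this approach into an $\Omega(dM)$ bound for linear MDPs, under a different regret benchmark. Our Theorem 3 follows this line. Theorem 4 instead stops clients selectively, in the spirit of fail-stop attacks on coin flipping [10].

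#### 1.2.3 Related Techniques

Dividing a prior among workers is familiar from consensus Monte Carlo [11]. Random reporting is standard in distributed counting [12], including against adaptive inputs [13]. Writing the uploaded noise as total noise minus pending noise appears in [5]. Our encoding of directions by the mistakes of an online learner follows [14] and its use in adversarial sampling [15]. The learner we use is a variant of the second-order perceptron [16].

## 2 Buffered Upper Confidence Bounds

In round $t\in[T]$, a scheduler chooses a client $m_t\in[M]$ and a nonempty compact action set $\mathcal X_t\subset\mathbb R^d$. The client sees $t$ and $\mathcal X_t$, plays $x_t\in\mathcal X_t$, and receives $r_t=\langle x_t,\theta^*\rangle+\eta_t$. The goal is to minimize the expectation of
$$\mathrm{Reg}=\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle x-x_t,\theta^*\rangle .$$

A *call* consists of a message from the active client and the server's reply. Inactive clients do nothing, and the server acts only during calls. A protocol has *budget* $C$ if its expected number of calls is at most $C$ on every admissible instance. Our protocols call only at the end of a round, while our lower bounds also allow calls before the action. The parameters $d,M,T$ are known, and we write $\ell=\ln(7T)$.

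Each client stores its last download $(V,\hat\theta)$, initially $(I,0)$. If $U$ is the set of uploaded rounds, the server's matrix is $V=I+\sum_{s\in U}x_sx_s^\top$. A *segment* is the set of rounds played by one client after one of its calls, up to and including its next call. The rounds before its first call and after its last call also form segments.

For a positive definite matrix $W$, let
$$\mathrm{UCB}_t(W,\theta)\in\arg\max_{x\in\mathcal X_t}\ \langle x,\theta\rangle+\beta\|x\|_{W^{-1}},$$
with ties broken measurably. FedLinUCB plays $\mathrm{UCB}_t(V,\hat\theta)$ and calls when its unsent data would increase $\ln\det V$ by about $1/M^2$. We give two alternatives.

### 2.1 BufUCB-L

This variant is for budgets up to $dM$. Its parameters are $D$ and $\beta$.

#### 2.1.1 Clients' Procedures

The send buffer holds $A=\sum x_sx_s^\top$ and $b=\sum r_sx_s$, summed over the current segment. An active client does the following.

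1. Set $W=V/M+A$ and $\tilde\theta=W^{-1}(V\hat\theta/M+b)$.
2. Play $\mathrm{UCB}_t(W,\tilde\theta)$ and add the observation to $(A,b)$.
3. If $\ln\det(V+MA)-\ln\det V\ge D$, upload $(A,b)$, empty the buffer, and download a new $(V,\hat\theta)$.

#### 2.1.2 Server's Procedures

The server adds the upload to its totals. It returns $V$ and the ridge estimate $\hat\theta=V^{-1}\sum_{s\in U}r_sx_s$.

### 2.2 BufUCB-R

This variant is for larger budgets. Its parameters are $\alpha\le1/M$ and $\beta$. Define
$$g_j=100\,\ell\,2^j,\qquad p_j=4^{-j}.$$
The *levels* are the integers $j\ge0$ with $g_j\le\beta$.

At the start of round $t$, let $V_t$ be the active client's matrix and $G_t$ the server's matrix. Thus $V_t\preceq G_t\preceq G_{t+1}$. Put
$$a_t=\|x_t\|_{V_t^{-1}}^2,\qquad z_t=x_t/\sqrt{a_t},$$
with $z_t=0$ if $x_t=0$. The *mass* of a set of rounds is the sum of their values $a_t$. A round is *light* if $a_t\le\alpha$ and *heavy* otherwise.

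#### 2.2.1 Clients' Procedures

A client stores its unsent triples $(s,x_s,r_s)$. For each level it also keeps a buffer of round indices, called its *open block*. An active client does the following.

1. Play $\mathrm{UCB}_t(V,\hat\theta)$, store the triple, and add $t$ to every open block.
2. For each level $j$ whose open block has mass at least $p_j\alpha$, close that block and *select* it with probability $p_j$, using a fresh coin. Replace it by an empty open block.
3. If a block was selected, or the current segment has mass at least $\alpha$, call the server. Upload all unsent triples and the newly selected blocks, and download a new $(V,\hat\theta)$.

A call does not reset the open blocks.

#### 2.2.2 Server's Procedures

For a set of rounds $S$, multipliers $f=(f_s)$ and a slack $\rho$, say that $\theta$ *passes the test* $(S,f,\rho)$ if
$$\Big|\sum_{s\in S}f_s\big(r_s-\langle x_s,\theta\rangle\big)\Big|\le\frac14\sum_{s\in S}f_s^2+\rho .\tag{1}$$
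The server uses two families of tests.

*Tests on all uploaded data.* Fix a $T^{-1/2}$-net $\mathcal N$ of the ball of radius 2, with $|\mathcal N|\le(1+4\sqrt T)^d\le e^{d\ell}$. For $u\in\mathbb R^d$, let $f^u_s=\langle x_s,u\rangle$ on heavy rounds. On light rounds, let $f^u_s$ be $\langle x_s,u\rangle$ clipped to $[-3g_0\sqrt{a_s},\,3g_0\sqrt{a_s}]$. The tests are
$$(U,\ f^u,\ \beta^2/60),\qquad u\in\mathcal N .$$

*Tests on selected data.* Let $S_j\subseteq U$ be the union of the selected blocks of level $j$. A level-$j$ *program* $\Pi$ is a set of at most $\beta^2/g_j^2$ rounds. Each $i\in\Pi$ carries a sign $\sigma_i\in\{\pm1\}$ and a label $h_i\in\{-1,0,1\}$. The program defines predictions
$$\hat y_s=g_j\Big\langle z_s,\ G_s^{-1}\sum_{i\in\Pi,\ i<s}\sigma_iz_i\Big\rangle ,\tag{2}$$
and labels every round $s\notin\Pi$ by $h_s=\operatorname{sign}(\hat y_s)\mathbf 1\{|\hat y_s|\ge2g_j\}$. Let $f_s^\Pi=g_j\sqrt{a_s}\,h_s$ on light rounds and $f_s^\Pi=0$ on heavy rounds. The tests are
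$$(S_j,\ f^\Pi,\ \rho_j),\qquad \rho_j=\frac{p_j\beta^2}{500\ell},$$
for all levels $j$ and all level-$j$ programs whose rounds lie in $U$.

The server returns $V$ and the point $\hat\theta$ of least norm in the unit ball that passes every test. If there is no such point, it returns $\hat\theta=0$.

### 2.3 Practical Issues of BufUCB

As in [5], we count calls and not bits. BufUCB-L sends $O(d^2)$ numbers per call, uses ordinary ridge regression, and never reads the round index.

BufUCB-R uploads individual observations, and it needs their time stamps to evaluate (2). Its server solves a convex problem with exponentially many constraints. We have not optimized constants or logarithms, and we report no experiments.

## 3 Theoretical Analyses

The first two assumptions are those of [5], normalized and extended to randomized protocols.

**Assumption 1** (boundedness). $\|\theta^*\|_2\le1$, and every action has norm at most 1.

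**Assumption 2** (adaptive scheduling). Let $\mathcal F_t$ be generated by $m_t,\mathcal X_t,x_t$ and everything before them, including rewards, messages and coins. Then $\mathbb E[e^{\lambda\eta_t}\mid\mathcal F_t]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$. Each coin is independent of everything that precedes it.

The scheduler may know $\theta^*$ and the protocol, and it may use the entire past. For comparison, we also consider a restriction that includes all schedules fixed in advance.

**Assumption 3** (reward-blind scheduling). The noise has the form $\eta_t=\phi_t(m_t,x_t,\xi_t)$, where the seeds $\xi_t$ are independent and each $\phi_t(m,x,\xi_t)$ is 1-sub-Gaussian. The scheduler observes only past actions, past messages and its own independent randomness.

*Subtlety in Applying Assumption 2.* A reward is fresh when it is drawn. It need not be fresh when it is uploaded, because in between it may have influenced whether its client returns. This is the bandit counterpart of the dependence that [6] identifies in analyses of cached gradients. Theorem 4 shows that here it has a cost that no protocol avoids.

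### 3.1 Linear Speedup of BufUCB-L

**Theorem 1.** *Suppose that Assumptions 1–2 hold and $M\le C\le dM$. Let $D=2Md\ell/C$ and $\beta=\sqrt{d\ell/M}+4\sqrt D$. Then BufUCB-L makes at most $C$ calls on every run, and*
$$\mathbb E\,\mathrm{Reg}\le \ell d\sqrt T\Big(8+\frac{23M}{\sqrt C}\Big).$$

All proofs are in the appendix. For $M\le d$, taking $C=M^2$ gives regret at most $31\ell d\sqrt T$. FedLinUCB has regret of the same order with $O(dM^2\log T)$ calls.

### 3.2 Linear Speedup of BufUCB-R

**Theorem 2.** *Suppose that Assumptions 1–2 hold and $400d\ell\le\beta^2\le T$. Let*
$$\alpha=\min\Big\{\frac1M,\ \frac1{\beta^2},\ \frac{\beta^4}{10^{16}\ell^6M^2}\Big\}.$$
*Then BufUCB-R has budget $12d\ell^2/\alpha$, and*
$$\mathbb E\,\mathrm{Reg}\le5\beta\sqrt{d\ell T}+14dM\ell .\tag{3}$$

For $M\ge d$ and $T\ge M^2$, taking $\beta^2=400d\ell$ gives regret $O(\ell d\sqrt T)$ with $O(\ell^3dM+\ell^6M^2/d)$ calls.

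The intuition is clearest in one dimension. By stopping clients, the scheduler can withhold $M$ buffers of mass $\alpha$. This shifts the estimate by about $M\sqrt\alpha$ standard errors. If we instead select a fraction $p$ of blocks of mass $p\alpha$, the number of calls stays the same. The shift falls to $M\sqrt{p\alpha}$, while the sampling error rises to $p^{-1/2}$. The best $p$ gives squared error of order $M\sqrt\alpha$. The levels and programs achieve this balance in all directions at once.

Under reward-blind scheduling, unread rewards stay fresh and selection is unnecessary.

**Proposition 1.** *Suppose that Assumptions 1–3 hold. Run BufUCB-R with no levels, $\alpha=1/M$, $\beta=1+\sqrt{3d\ell}$, and the ridge estimate at the server. Then it makes at most $6dM\ell$ calls and satisfies (3).*

### 3.3 Optimality of BufUCB

**Theorem 3.** *Let $C\le dM/8$ and $T\ge d^2M$. For every protocol with budget $C$, there is an instance with a fixed schedule and standard Gaussian noise on which*
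$$\mathbb E\,\mathrm{Reg}\ge\frac{d\sqrt T}{64}\cdot\frac{M}{\sqrt{M+C}} .$$

**Theorem 4.** *Let $C\le dM^2$ and $T\ge4dM(d+M)$. For every protocol with budget $C$, there is an instance satisfying Assumptions 1–2, with at most two actions per round, on which*
$$\mathbb E\,\mathrm{Reg}\ge\frac{\sqrt{dT}}{3100}\Big(\frac{dM^2}{C+d}\Big)^{1/4}.$$

Theorem 4 also bears on finite action sets. The regret $\tilde O(\sqrt{dT})$, which [7] obtains for oblivious schedules, would require $\tilde\Omega(dM^2)$ calls under adaptive ones.

We now combine the bounds. Let $R(C)$ be the minimax expected regret with budget $C$. Let $C^*$ be the infimum of the budgets with $R(C)\le110\,\ell d\sqrt T$. Any larger polylogarithmic factor in this definition gives the same result. The notation $\tilde\Theta$ hides constants and powers of $\ell$.

**Theorem 5.** *Let $T\ge4dM(d+M)$. Under Assumptions 1–2,*
$$1+C^*=\tilde\Theta\big(M\min\{M,d\}+M^2/d\big).$$
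*Moreover, for an absolute constant $c$,*
$$R(C)=\begin{cases}\tilde\Theta\Big(d\sqrt T\,\big(1+M/\sqrt{M+C}\big)\Big),& C\le dM/8,\\[4pt] \tilde\Theta\Big(d\sqrt T\,\big(1+(M^2/(dC))^{1/4}\big)\Big),& C\ge c\,\ell^5dM.\end{cases}$$
*If Assumption 3 is also imposed, then $1+C^*=\tilde\Theta(M\min\{M,d\})$.*

Thus, up to logarithmic factors, reward-dependent participation costs no extra calls when $M\le d^2$. For larger $M$, it multiplies the number of calls by $M/d^2$.

## 4 Conclusion

We determined the number of calls needed for linear speedup in asynchronous federated linear bandits. Duplicated exploration accounts for $M\min\{M,d\}$ calls, and selection bias accounts for $M^2/d$. Random selection from overwritten buffers attains the second bound. It remains open whether that bound can be attained in polynomial time or without time stamps. The case of a scheduler that sees rewards, but not coins or messages, is also open.

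## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," NeurIPS, 2011.

[2] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[3] Y. Wang, J. Hu, X. Chen, and L. Wang, "Distributed bandit learning: Near-optimal regret with efficient communication," ICLR, 2020. arXiv:1904.06309.

[4] C. Li and H. Wang, "Asynchronous upper confidence bound algorithms for federated linear bandits," AISTATS, 2022. arXiv:2110.01463.

[5] J. He, T. Wang, Y. Min, and Q. Gu, "A simple and provably efficient algorithm for asynchronous federated contextual linear bandits," NeurIPS, 2022. arXiv:2207.03106.

[6] X. Wang, Z. Li, S. Jin, and J. Zhang, "Achieving linear speedup in asynchronous federated learning with heterogeneous clients," arXiv:2402.11198, 2024.

[7] L. Fan, R. Zhou, C. Tian, and C. Shen, "Federated linear bandits with finite adversarial actions," NeurIPS, 2023. arXiv:2311.00973.

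[8] Y. Min, J. He, T. Wang, and Q. Gu, "Cooperative multi-agent reinforcement learning: Asynchronous communication and linear function approximation," ICML, 2023. arXiv:2305.06446.

[9] H. Yang, H. Xie, X. Liu, and D. Lian, "Scaling federated linear contextual bandits via sketching," arXiv:2605.00500, 2026.

[10] R. Cleve and R. Impagliazzo, "Martingales, collective coin flipping and discrete control processes," manuscript, 1993.

[11] S. L. Scott et al., "Bayes and big data: The consensus Monte Carlo algorithm," *Int. J. Management Science and Engineering Management*, 2016.

[12] Z. Huang, K. Yi, and Q. Zhang, "Randomized algorithms for tracking distributed count, frequencies, and ranks," PODS, 2012.

[13] E. Cohen, M. Shechner, and U. Stemmer, "A simple and robust protocol for distributed counting," ITCS, 2026.

[14] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," COLT, 2009.

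[15] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev, "Adversarial laws of large numbers and optimal regret in online classification," STOC, 2021.

[16] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "A second-order perceptron algorithm," *SIAM J. Computing*, 2005.

## Appendix A: Proofs of Theorems

We use three standard facts.

**Fact 1** (Ville's inequality). A nonnegative supermartingale that starts at 1 stays at most $e^\zeta$ at all times, with probability at least $1-e^{-\zeta}$.

**Fact 2** ([1, Theorem 1]). Let $(\mathcal G_k)$ be a filtration. Let $v_k\in\mathbb R^d$ be $\mathcal G_k$-measurable, and let $e_k$ be $\mathcal G_{k+1}$-measurable and 1-sub-Gaussian given $\mathcal G_k$. Fix $W_0\succ0$ and set $W_n=W_0+\sum_{k\le n}v_kv_k^\top$. With probability at least $1-\delta$, for all $n$,
$$\Big\|\sum_{k\le n}e_kv_k\Big\|_{W_n^{-1}}^2\le\ln\frac{\det W_n}{\det W_0}+2\ln\frac1\delta .$$

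**Fact 3.** If $\|\theta-\theta^*\|_W\le\beta$, then the action $x=\mathrm{UCB}_t(W,\theta)$ has regret at most $\min\{2,\,2\beta\|x\|_{W^{-1}}\}$.

*Proof.* By Cauchy–Schwarz, every action's index lies between its mean and its mean plus twice its bonus. The chosen action has the largest index. ∎

Every server matrix satisfies $\ln\det V\le d\ell$. The ridge estimate satisfies
$$\|\hat\theta-\theta^*\|_V\le1+\Big\|\sum_{s\in U}\eta_sx_s\Big\|_{V^{-1}}.\tag{4}$$
A *cut* is a vector $c\in\{0,\dots,T\}^M$. There are at most $e^{M\ell}$ cuts. For a fixed cut, the event $\{s\le c_{m_s}\}$ is $\mathcal F_s$-measurable.

### A.1 Proof of Theorem 1

#### A.1.1 Technical Lemmas

For a segment $\Gamma$, let $V_\Gamma$ be the matrix held by its client and let $A_\Gamma=\sum_{s\in\Gamma}x_sx_s^\top$. Define
$$\gamma_\Gamma=\ln\det(V_\Gamma+MA_\Gamma)-\ln\det V_\Gamma .$$

**Lemma 1.** *For either protocol, every run satisfies $\sum_\Gamma\gamma_\Gamma\le2Md\ell$.*

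*Proof.* For the analysis, upload the unfinished segments one at a time after round $T$. Let $V^-$ and $V^+=V^-+A_\Gamma$ be the server's matrices just before and after $\Gamma$ is uploaded. We have $V_\Gamma\preceq V^-\preceq V^+$, and $\lambda\mapsto\ln\det(V^-+\lambda A_\Gamma)$ is concave. Therefore
$$\gamma_\Gamma\le\ln\frac{\det(V^-+MA_\Gamma)}{\det V^-}+\ln\frac{\det V^-}{\det V_\Gamma}\le M\ln\frac{\det V^+}{\det V^-}+\ln\frac{\det V^+}{\det V_\Gamma}.$$
The first terms telescope over all uploads to at most $Md\ell$. A client holds $V^+$ in its next segment, so the second terms telescope to at most $d\ell$ for each client. ∎

**Lemma 2.** *With probability at least $1-2/T$, every round of BufUCB-L has $\|\tilde\theta-\theta^*\|_W\le\beta$.*

*Proof.* For each cut $c$, apply Fact 2 to the vectors $x_s\mathbf 1\{s\le c_{m_s}\}$, with $\delta=e^{-M\ell}/T$. Every uploaded set equals $\{s:s\le c_{m_s}\}$ for some cut, namely the one listing the clients' latest calls. By (4), with probability at least $1-1/T$, every download satisfies
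$$\|\hat\theta-\theta^*\|_V\le1+\sqrt{(d+4M)\ell}.$$
The initial pair $(I,0)$ satisfies this too.

Next, fix $t_0\in[T]$ and condition on $\mathcal F_{t_0}$. Let $V$ be the matrix that client $m_{t_0}$ holds. Apply Fact 2 to $x_s\mathbf 1\{m_s=m_{t_0}\}$ for $s\ge t_0$, with $W_0=V/M$ and $\delta=T^{-2}$. Before any action, the log-determinant ratio of the current segment is below $D$. Hence, with probability at least $1-1/T$, the noise $u=\sum\eta_sx_s$ of the current segment satisfies $\|u\|_{W^{-1}}^2\le D+4\ell$ before every action.

Finally, $W(\tilde\theta-\theta^*)=(V/M)(\hat\theta-\theta^*)+u$ and $W\succeq V/M$. Since $1\le\ell\le D/2$,
$$\|\tilde\theta-\theta^*\|_W\le\frac{1+\sqrt{(d+4M)\ell}}{\sqrt M}+\sqrt{D+4\ell}\le\sqrt{\frac{d\ell}M}+3\sqrt\ell+\sqrt{3D}\le\beta .\qquad∎$$

#### A.1.2 Putting Ingredients Together

Each call ends a segment with $\gamma_\Gamma\ge D$. By Lemma 1, there are at most $2Md\ell/D=C$ calls.

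Let $W_t$ be the matrix used in round $t$. The matrix determinant lemma gives $\sum_{t\in\Gamma}\ln(1+\|x_t\|_{W_t^{-1}}^2)=\gamma_\Gamma$. Since $\min\{1,y\}\le2\ln(1+y)$, Lemma 1 yields
$$\sum_t\min\{1,\|x_t\|_{W_t^{-1}}^2\}\le4Md\ell .$$
On the event of Lemma 2, Fact 3, Cauchy–Schwarz and $\beta\ge1$ give
$$\mathrm{Reg}\le4\beta\sqrt{Md\ell T}=\ell d\sqrt T\big(4+16\sqrt2\,M/\sqrt C\big).$$
The failure event adds at most 4 to the expectation. ∎

### A.2 Proofs of Theorem 2 and Proposition 1

#### A.2.1 Technical Lemmas

**Lemma 3.** *Every run of BufUCB-R satisfies $\sum_t\min\{a_t,1/M\}\le6d\ell$. Consequently, for $0<\mu\le1/M$, there are at most $6d\ell/\mu$ disjoint sets of rounds that each have mass at least $\mu$.*

*Proof.* If $\Gamma$ has mass $a_\Gamma$, then
$$\gamma_\Gamma\ge\ln(1+Ma_\Gamma)\ge(\ln2)\min\{Ma_\Gamma,1\}.$$
Lemma 1 gives $\sum_\Gamma\min\{a_\Gamma,1/M\}\le3d\ell$. Without its last round, a segment has mass below $\alpha\le1/M$. Hence $\sum_{t\in\Gamma}\min\{a_t,1/M\}\le2\min\{a_\Gamma,1/M\}$, which proves the first claim. A set of mass at least $\mu$ contributes at least $\mu$ to the truncated sum, which proves the second. ∎

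The next lemma adapts the virtual updates of [6]. It accounts for every open block as though that block were about to enter the draw.

**Lemma 4.** *Suppose that each client's rounds are divided online into consecutive blocks, and each block is selected by a fresh coin with probability $p$ when it closes. Let $S(t)$ and $O(t)$ be the rounds in selected blocks and in open blocks at the end of round $t$. Let $f_s$ be $\mathcal F_s$-measurable, and suppose that $\sum_{O(t)}f_s^2\le P$ always. Fix $\zeta>0$.*

*(a) With probability at least $1-4e^{-\zeta}$, for all $t$,*
$$\Big|\sum_{S(t)}f_s\eta_s\Big|\le\frac14\sum_{S(t)}f_s^2+3\zeta+p\big(P+\sqrt{2PM\ell}\big).$$

*(b) If every block $B$ has $\sum_Bf_s^2\le2$, then with probability at least $1-e^{-\zeta}$, for all $t$,*
$$\sum_{s\le t}f_s^2\le\frac2p\Big(\sum_{S(t)}f_s^2+2\zeta\Big)+P .$$

*Proof.* (a) For a block $B$, let $\Psi_B=\exp\sum_{s\in B}(f_s\eta_s/2-f_s^2/8)$. Consider
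$$Z=\prod_{B\text{ selected}}\Psi_B\ \prod_{B\text{ open}}(1-p+p\Psi_B).$$
Drawing a reward changes one open factor. By Assumption 2, the conditional mean of that factor does not increase. Closing a block replaces its factor by $\Psi_B$ with probability $p$ and by 1 otherwise, which preserves the mean. An empty block has factor 1. Thus $Z$ is a nonnegative supermartingale starting at 1.

By Fact 1 and the inequality $1-p+p\Psi\ge\Psi^p$, with probability at least $1-e^{-\zeta}$, for all $t$,
$$\sum_{S(t)}f_s\eta_s\le\frac14\sum_{S(t)}f_s^2+2\zeta+p\Big(\frac P4-\sum_{O(t)}f_s\eta_s\Big).\tag{5}$$

Let $\lambda=\sqrt{2(\zeta+M\ell)/P}$. For each cut $c$, the process
$$\exp\sum_{s\le t,\ s>c_{m_s}}\big(-\lambda f_s\eta_s-\lambda^2f_s^2/2\big)$$
is a supermartingale. With probability at least $1-e^{-\zeta}$, all these processes stay at most $e^{\zeta+M\ell}$. For each $t$, the set $O(t)$ is the summation range of some cut. Therefore
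$$-\sum_{O(t)}f_s\eta_s\le\sqrt{2P(\zeta+M\ell)}\le\frac P2+\zeta+\sqrt{2PM\ell}.$$
Substitute this into (5), and repeat the argument with $-f$.

(b) When a block closes, let $Y=\sum_Bf_s^2\le2$ and let $J$ indicate its selection. Since $1-e^{-Y/2}\ge Y/4$, the factor $e^{pY/4-JY/2}$ has conditional mean at most 1. Fact 1, applied to the product of these factors, bounds the sum of $f_s^2$ over closed blocks by $(2/p)(\sum_{S(t)}f_s^2+2\zeta)$. The open blocks add at most $P$. ∎

**Lemma 5.** *With the parameters of Theorem 2, there are at most $\ell$ levels. With probability at least $1-1/T$, the following hold whenever a call is made, say in round $t$:*

1. *$\theta^*$ passes every test.*
2. *For every level $j$ and every level-$j$ program $\Pi$ with $\sum_{S_j}(f_s^\Pi)^2\le4\rho_j$, we have $\sum_{s\le t}(f_s^\Pi)^2\le0.0182\,\beta^2/\ell$.*

*Proof.* Every level has $2^{j+1}\le\beta\le\sqrt T$, so there are at most $\ell$ levels. Set $P=9g_0^2M\alpha$. By the choice of $\alpha$,
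$$P+\sqrt{2PM\ell}\le10^5\ell^2M\sqrt\alpha\le\frac{\beta^2}{1000\ell}.\tag{6}$$

For the tests on all uploaded data, apply Lemma 4(a) with segments as blocks, $p=1$ and $\zeta=2d\ell$. An open segment has mass below $\alpha$ and so contains only light rounds. Hence $\sum_{O(t)}(f_s^u)^2\le P$. The slack in Lemma 4(a) is at most $6d\ell+\beta^2/1000\le\beta^2/60$. Over the whole net, the failure probability is at most $4e^{-d\ell}\le4/(7T)$.

For level $j$, let $K=\beta^2/g_j^2\ge1$. There are at most $(6T+1)^K\le e^{K\ell}$ programs on $[T]$. Each fixed program defines $\mathcal F_s$-measurable multipliers for all rounds, whether or not they are uploaded. The open blocks contribute at most $Mg_j^2p_j\alpha\le P$ to the sum of squares. The light rounds in any block have mass at most $2\alpha$, so one block contributes at most $2\alpha g_j^2\le2\alpha\beta^2\le2$.

Both parts of Lemma 4 therefore apply. Take
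$$\zeta=3K\ell=\frac{3p_j\beta^2}{10^4\ell}.$$
By (6), the slack in part (a) is at most $(0.0009+0.001)\,p_j\beta^2/\ell\le\rho_j$. Under the hypothesis of item 2, part (b) gives the bound $(0.016+0.0012+0.001)\,\beta^2/\ell$.

Over all programs and levels, the failure probability is at most $5\ell e^{-2\ell}\le10/(49T)$. The total is below $1/T$. ∎

The selected data are too scarce to support a union bound over all directions in $\mathbb R^d$. The next lemma shows that programs suffice instead.

**Lemma 6.** *Fix a call, with server data $(U,V)$, and a vector $v$ with $\|v\|_V\le\beta$. Write $y_s=\langle z_s,v\rangle$. For each level $j$, there is a level-$j$ program with rounds in $U$ such that, for all $s\in U$,*
$$h_sy_s\ge g_jh_s^2,\qquad\text{and}\qquad |y_s|>3g_j\ \Longrightarrow\ h_s\ne0 .$$

*Proof.* Write $g=g_j$. Go through $U$ in increasing order, maintaining $w=g\sum_{i\in\Pi}\sigma_iz_i$. Add $s$ to $\Pi$ if $|y_s-\hat y_s|>g$. In that case, set
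$$\sigma_s=\operatorname{sign}(y_s-\hat y_s),\qquad h_s=\operatorname{sign}(y_s)\mathbf 1\{|y_s|\ge2g\}.$$
Both properties hold on $\Pi$ by construction. They hold on $U\setminus\Pi$ because $|y_s-\hat y_s|\le g$ there.

To bound $|\Pi|$, consider
$$\Phi(w,G)=\langle w,v\rangle-\tfrac12\|w\|_{G^{-1}}^2 .$$
It starts at zero and does not decrease when $G$ grows. Since $V_s\preceq G_s$, we have $\|z_s\|_{G_s^{-1}}\le1$. Adding $s$ therefore increases $\Phi(w,G_s)$ by
$$g|y_s-\hat y_s|-\tfrac12g^2\|z_s\|_{G_s^{-1}}^2\ge g^2/2 .$$
Every $s\in U$ has $G_s\preceq V$, and $\Phi(w,V)\le\|v\|_V^2/2$. Hence $|\Pi|\le\beta^2/g^2$. ∎

**Lemma 7.** *On the event of Lemma 5, every download satisfies $\|\hat\theta-\theta^*\|_V\le\beta$.*

*Proof.* The points of the unit ball that pass all tests form a convex set containing $\theta^*$. If the claim fails, this set contains a point $\theta^*+v$ with $\|v\|_V=\beta$ and $\|v\|_2\le2$. Applying (1) to both points shows that every test satisfies
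$$\sum_{s\in S}f_s\langle x_s,v\rangle\le\frac12\sum_{s\in S}f_s^2+2\rho .\tag{7}$$

Let $y_s=\langle z_s,v\rangle$. For $s\in U$, we have $|y_s|\le\|v\|_{V_s}\le\beta$. Let $U_j$ consist of the light uploaded rounds with $3g_j<|y_s|\le6g_j$. If $U_j$ is nonempty, then $j$ is a level. The remaining uploaded rounds form a set $U_*$, on which $f_s^v=\langle x_s,v\rangle$.

*Rounds in $U_*$.* Choose $u\in\mathcal N$ with $\|u-v\|_2\le T^{-1/2}$. Then
$$f_s^u\langle x_s,v\rangle\ge(f_s^u)^2-\frac{|f_s^u|}{\sqrt T}\ge\frac34(f_s^u)^2-\frac1T .$$
By (7), $\sum_U(f_s^u)^2\le8\beta^2/60+4$. Since $|f_s^v-f_s^u|\le T^{-1/2}$,
$$\sum_{U_*}\langle x_s,v\rangle^2\le\frac{16\beta^2}{60}+10 .$$

*Rounds in $U_j$.* Take the program from Lemma 6. It satisfies $f_s^\Pi\langle x_s,v\rangle\ge(f_s^\Pi)^2$ on $U$, so (7) gives $\sum_{S_j}(f_s^\Pi)^2\le4\rho_j$. On $U_j$ the labels are nonzero, so $\langle x_s,v\rangle^2\le36(f_s^\Pi)^2$. Item 2 of Lemma 5 now yields
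$$\sum_{U_j}\langle x_s,v\rangle^2\le0.656\,\beta^2/\ell .$$

Adding these bounds over at most $\ell$ levels gives
$$\beta^2=\|v\|_2^2+\sum_U\langle x_s,v\rangle^2\le14+0.923\,\beta^2 .$$
This contradicts $\beta^2\ge400$. ∎

#### A.2.2 Putting Ingredients Together

*Proof of Theorem 2.* By Lemma 3, at most $6d\ell/\alpha$ segments reach mass $\alpha$. At level $j$, at most $6d\ell/(p_j\alpha)$ blocks close, and each is selected with probability $p_j$. The expected number of calls is thus at most $(1+\ell)\,6d\ell/\alpha\le12d\ell^2/\alpha$.

Lemma 3 also shows that at most $6dM\ell$ rounds have $a_t>1/M$. Each of these has regret at most 2. On the event of Lemma 5, Lemma 7 and Fact 3 bound the regret of all other rounds by
$$2\beta\sum_{t:\ a_t\le1/M}\sqrt{a_t}\le2\beta\sqrt{6d\ell T}.$$
The failure event adds at most 2 to the expectation. This proves (3). ∎

*Proof of Proposition 1.* As in [6], we index the noise by the time at which the server reads it. Let $s_1,s_2,\dots$ list the rounds in upload order, chronologically within each call. Neither the clients' decisions nor the schedule depend on unsent rewards. So the scheduler's randomness and $\xi_{s_1},\dots,\xi_{s_{k-1}}$ determine whether $s_k$ exists, and they determine $(s_k,m_{s_k},x_{s_k})$.

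The index $s_k$ is new, so $\xi_{s_k}$ has its original law given this information. Fact 2 therefore applies in upload order. By (4), with probability at least $1-1/T$, every download satisfies $\|\hat\theta-\theta^*\|_V\le1+\sqrt{3d\ell}$. The bounds on calls and regret follow from Lemma 3 as above. ∎

### A.3 Proof of Theorem 3

#### A.3.1 Technical Lemmas

We use the standard hypercube construction; see [2, Chapter 24].

**Lemma 8.** *Let the action set be $\{\pm q^{-1/2}\}^q$, let $\theta$ be uniform on $\{\pm\sqrt{q/(4n)}\}^q$, and let the noise be standard Gaussian. Over $n$ rounds, every learner has regret at most $q\sqrt n$ and expected regret at least $q\sqrt n/4$.*

*Proof.* Each coordinate played with the wrong sign costs $n^{-1/2}$, which gives the upper bound. Flipping one coordinate of $\theta$ changes every mean by $n^{-1/2}$. The KL divergence between the two laws of the history is therefore $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So each coordinate is wrong in each round with probability at least $1/4$. ∎

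#### A.3.2 Putting Ingredients Together

Set
$$k=\max\{1,\lceil8C/M\rceil\}\le d,\qquad q=\lfloor d/k\rfloor,\qquad n=\lfloor T/(kM)\rfloor .$$
Use $k$ phases. Each has its own $q$ coordinates, carrying an independent copy of the instance in Lemma 8. In a phase, each client in turn is active for one *visit* of $n$ consecutive rounds. Unused coordinates are zero, and leftover rounds have action set $\{0\}$. The instance is admissible because $\|\theta^*\|_2^2=kq^2/(4n)\le d^2M/(2T)\le1$.

At the start of a visit, the client's state is independent of the current phase's parameter, because the client has not yet been active in that phase. Consider the learner that copies the client until its first call of the visit and then plays a fixed action. Lemma 8 applies to this learner. Hence the client's expected regret in the visit is at least
$$q\sqrt n\,\big(\tfrac14-\Pr[\text{the visit contains a call}]\big).$$
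Sum over the $kM$ visits, and use $C\le kM/8$ and $k\le8(M+C)/M$. Averaged over $\theta^*$,
$$\mathbb E\,\mathrm{Reg}\ge\frac{kMq\sqrt n}{8}\ge\frac d{16}\sqrt{\frac{MT}{2k}}\ge\frac{dM\sqrt T}{64\sqrt{M+C}} .$$
Some fixed $\theta^*$ has at least this expected regret. ∎

### A.4 Proof of Theorem 4

Set
$$\kappa=\frac1{20}\sqrt{\frac d{C+d}},\quad n=\Big\lfloor\frac M{8\kappa}\Big\rfloor,\quad L=\Big\lfloor\frac T{dn}\Big\rfloor,\quad H=\lceil4\sqrt L\rceil,\quad \varepsilon=\tanh\frac\kappa{2H}.$$
Since $C\le dM^2$, we have $dn\le4dM^2\le T$. It follows that
$$n\ge\frac M{16\kappa},\qquad L\ge\frac T{2dn},\qquad \frac\kappa{15\sqrt L}\le\varepsilon\le\frac\kappa{8\sqrt L}.\tag{8}$$
Let $\theta^*=\varepsilon\sigma$, with $\sigma$ uniform on $\{\pm1\}^d$. Then $\|\theta^*\|_2^2\le d\kappa^2/(64L)\le d^2M/T\le1$.

*Phases and windows.* Phase $i\in[d]$ consists of $n$ windows of $L$ rounds. One client is active throughout each window. In a *live* round, the action set is $\{\pm e_i\}$ and the reward is $\langle x_t,e_i\rangle Y_t$, where $Y_t\in\{\pm1\}$ is a fresh sign with mean $\varepsilon\sigma_i$.

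The rounds of a window are live until the sum of its signs reaches $\pm H$. Its remaining rounds are *idle*, with action set $\{0\}$ and reward zero. Rounds after the last phase are also idle. Assumption 2 holds by Hoeffding's lemma.

The *record* $\omega$ of a window consists of its live signs and the protocol's coins for its rounds. Let $P_\pm$ be the law of the record when $\sigma_i=\pm1$. The likelihood ratio is $(1+\varepsilon)/(1-\varepsilon)$ raised to the sum of the signs, so
$$e^{-\kappa}\le dP_+/dP_-\le e^{\kappa}.\tag{9}$$

*Retirement.* Each phase starts with client 1. After a window, the scheduler either keeps the current client or *retires* it for the rest of the phase and moves to the next client. If all clients are retired, the remaining windows of the phase are *void* and consist of idle rounds.

Fix the states of the server and the current client at the start of a non-void window. Let $E$ be the set of records for which a call occurs, and let $q_\pm=P_\pm(E)$. On $E$, the client is kept. On $E^c$, it is kept with probability
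$$e^{-2\kappa}\ \ \text{ if }\sigma_i=+1,\qquad\quad e^{-2\kappa}\,\frac{dP_+(\cdot\mid E^c)}{dP_-(\cdot\mid E^c)}(\omega)\ \ \text{ if }\sigma_i=-1 .$$
The second quantity is at most 1 by (9). If $E^c$ is null, the client is always kept.

The *view* of the window is $\omega$ if the client is kept and a symbol $\bot$ if it is retired. Void windows have a fixed dummy view.

#### A.4.1 Technical Lemmas

**Lemma 9.** *Given the starting states, a non-void window ends in retirement with probability at most $2\kappa$. The laws $Q_\pm$ of its view satisfy $\mathrm{KL}(Q_+\|Q_-)\le3\kappa^2q_+$.*

*Proof.* Conditionally on $E^c$, the view has the same law under both signs. It is $\bot$ with probability $1-e^{-2\kappa}\le2\kappa$, and otherwise it has law $P_+(\cdot\mid E^c)$.

Thus $dQ_+/dQ_-$ equals $dP_+/dP_-$ on $E$, and it equals $(1-q_+)/(1-q_-)$ elsewhere. By (9),
$$|q_+-q_-|\le(e^\kappa-1)\min\{q_-,1-q_-\}.$$
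Bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(Q_+\|Q_-)\le(e^\kappa-1)^2q_-+\frac{(q_+-q_-)^2}{1-q_-}\le2(e^\kappa-1)^2q_-\le3\kappa^2q_+ .$$
The fraction is absent if $q_-=1$. The last step uses $q_-\le e^\kappa q_+$ and $\kappa\le1/20$. ∎

**Lemma 10.** *Given the starting states, the expected regrets of a non-void window under $P_+$ and $P_-$ sum to at least $\varepsilon L$.*

*Proof.* The partial sums of the signs have drift at most $\varepsilon L\le H/2$. By Kolmogorov's inequality, they reach $\pm H$ with probability at most $4L/H^2\le1/4$. So the expected number of live rounds is at least $3L/4$.

Let $N_\pm$ count the plays of $\pm e_i$ in the window. By (9), the sum of the two regrets is
$$2\varepsilon\,(\mathbb E_+N_-+\mathbb E_-N_+)\ge2\varepsilon e^{-\kappa}\,\mathbb E_+(N_-+N_+)\ge\varepsilon L .\qquad∎$$

#### A.4.2 Putting Ingredients Together

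Let $c_i$ be the expected number of calls in phase $i$, averaged over $\sigma$. At least $d/2$ phases have $c_i\le2C/d$. Fix such a phase, and let $\mathcal H$ be the full history before it. This history is independent of $\sigma_i$.

At the start of a non-void window, the states of the server and all unretired clients are determined by $\mathcal H$ and the earlier views of the phase. Indeed, a window with view $\bot$ has fixed length and contains no call. It changes only the state of the client that it retires.

Let $\mu_\pm$ be the joint law of $\mathcal H$ and the views of the phase, given $\sigma_i=\pm1$. The chain rule and Lemma 9 give
$$\mathrm{KL}(\mu_+\|\mu_-)\le3\kappa^2\,\mathbb E[\text{calls in phase }i\mid\sigma_i=+1]\le6\kappa^2c_i\le0.03 .$$
By Pinsker's inequality, the total variation distance between $\mu_+$ and $\mu_-$ is at most $1/8$.

Under either sign, the expected number of retirements is at most $2\kappa n\le M/4$. So any given window is non-void with probability at least $3/4$. This event has mass at least $5/8$ under the measure $\min\{\mu_+,\mu_-\}$. By Lemma 10, the window's expected regret, averaged over $\sigma_i$, is at least $\frac12\cdot\frac58\,\varepsilon L\ge\varepsilon L/4$.

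Summing over the windows of these phases and using (8),
$$\mathbb E\,\mathrm{Reg}\ge\frac{dn\varepsilon L}8\ge\frac{\kappa\sqrt{dnT/2}}{120}\ge\frac{\sqrt{\kappa dMT/32}}{120}\ge\frac{\sqrt{dT}}{3100}\Big(\frac{dM^2}{C+d}\Big)^{1/4}.$$
Some fixed $\sigma$, with its scheduler, has at least this expected regret. ∎

### A.5 Proof of Theorem 5

*Upper bounds on $C^*$.* For $M\le d$, use Theorem 1 with $C=M^2$. For $M>d$, use Theorem 2 with $\beta^2=400d\ell$, or Proposition 1 under Assumption 3. Since $M\le\sqrt T/2$, the regret is at most $107\ell d\sqrt T$. If $400d\ell>T$, no calls are needed, because the regret is at most $2T\le40\ell d\sqrt T$.

*Lower bounds on $C^*$.* Suppose that $R(C)\le\Lambda d\sqrt T$, where $\Lambda\ge1$ is polylogarithmic. Put $B=(64\Lambda)^2$. Theorem 3 gives either $C>dM/8$ or $M+C\ge M^2/B$. Treating $M\ge2B$ and $M<2B$ separately, we obtain
$$1+C\ge\min\{dM/8,\ M^2/(4B^2)\}.\tag{10}$$
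The instances of Theorem 3 satisfy Assumption 3, so (10) holds for both kinds of scheduler.

For adaptive schedulers, Theorem 4 gives either $C>dM^2$ or
$$C+d\ge\frac{M^2}{d\,(3100\Lambda)^4}.$$
If $M>d$, then (10) implies $d=\tilde O(1+C)$, so $1+C=\tilde\Omega(M^2/d)$. If $M\le d$, this follows from (10) alone.

*Bounds on $R(C)$.* Lemma 8 with $q=d$ and $n=T$, applied to the whole system as one learner, gives $R(C)\ge d\sqrt T/4$. Together with Theorems 3 and 4, this proves both lower bounds.

For $M\le C\le dM/8$, the upper bound is Theorem 1. For $C<M$, each client runs the algorithm of [1] alone, for total regret $\tilde O(d\sqrt{MT})$.

Finally, let $C\ge c\,\ell^5dM$ with $c=12\cdot10^8$. If $M\le d$, Theorem 1 with budget $M^2$ suffices. Otherwise, set
$$\alpha_0=12d\ell^2/C,\qquad \beta^2=\max\{400d\ell,\ 10^8\ell^3M\sqrt{\alpha_0}\}.$$
Then $\alpha_0\le(10^8\ell^3M)^{-1}$, so $\alpha_0$ is at most each of the three terms defining $\alpha$ in Theorem 2. If $\beta^2\le T$, BufUCB-R therefore has budget $C$ and regret $\tilde O(\beta\sqrt{dT})$. If $\beta^2>T$, a protocol with no calls has regret at most $2T\le2\beta\sqrt T$. In both cases,
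$$R(C)=\tilde O\Big(d\sqrt T\,\big(1+(M^2/(dC))^{1/4}\big)\Big).\qquad∎$$
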